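\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\O{\Omega}
\def\Ob{\overline{\Omega}}
\def\HH{\mathcal{H}}
\def\BB{\mathcal{B}}
\def\EE{\mathcal{E}}
\newcommand{\s}{\sigma}
\newcommand{\bs}{\bar\sigma}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}
\newtheorem{exam}[teo]{Example}

\title{The cost of a minimal road width in congested transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a planar region where traffic is subject to two quadratic congestion functions. The low-congestion region is paid for in proportion to its area and has to be a union of discs of radius $r$. Without this last requirement the optimum is in general a mixture of the two regimes. We show that, when the optimal mixture is regular and nondegenerate, the requirement increases the minimal cost by an amount of exact order $r^{7/5}|\log r|^{3/5}$.
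\end{abstract}

\maketitle

\section{Introduction}\label{sintro}

However little traffic it carries, a road has to be at least as wide as a vehicle. If a continuous model recommends paving one percent of a district evenly, the planner has to replace this prescription by a finite number of actual roads. It is natural to ask how this should be done, and how much is lost in doing it.

We study this question in the model of Buttazzo, Carlier and Guarino Lo Bianco \cite{bcg}. The city is a bounded Lipschitz domain $\O\subset\R^2$. A function $f\in L^2(\O)$ with zero mean represents the difference between the densities of origins and destinations, and the admissible traffic fluxes form the set
$$\Gamma_f=\big\{\s\in L^2(\O;\R^2)\ :\ -\dive\s=f\hbox{ in }\O,\ \s\cdot n=0\hbox{ on }\partial\O\big\}.$$
At a price $k>0$ per unit area, the congestion function $H_2$ can be lowered to $H_1$ on a region $C$, so that the total cost is
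$$J(C,\s)=\int_C H_1(\s)\,dx+\int_{\O\setminus C}H_2(\s)\,dx+k|C|.$$
As in the examples of \cite{bcg}, we take
$$H_1(\s)=\frac a2|\s|^2,\qquad H_2(\s)=\frac b2|\s|^2,\qquad 0<a<b.$$

Two minimization problems for $J$ are treated separately in \cite{bcg}. In the first one $C$ is arbitrary. The infimum $m_0$ is then attained in a relaxed sense, by a road density $0\le\theta\le1$ which stands for infinitely many infinitely thin roads parallel to the flow (see \cite{ks,all} for the general theory). In the second one $C$ is the $r$-neighbourhood of a closed set, so that roads have width at least $2r$, and the infimum $m_r$ is attained by a true region. The difference $m_r-m_0$ is the cost of the minimal width. We prove that, if the relaxed solution is regular and $\theta$ vanishes linearly at the edge of the paved zone, then
\begin{equation}\label{law}
c\,r^{7/5}|\log r|^{3/5}\le m_r-m_0\le M\,r^{7/5}|\log r|^{3/5}
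\end{equation}
for small $r$. The precise statement is Theorem \ref{main}. It applies for instance to every continuous radial $f$ in a disc, for almost every price $k$ at which some road is worth building.

The exponents come from the edge of the paved zone, and can be guessed as follows. Consider a lane of width $\ell$, parallel to the flow, which enters this zone. If the lane is left without a road for a length $L$, its excess traffic has to move sideways, at a cost $\ell^3L$. The lane can be given a road in two ways. The road may start from a dead end, at a cost $r^2\log(\ell/r)$, or it may split off a neighbouring road and drift in, at a cost $r\ell^2/L$. Dead ends are preferable for wide lanes and splitting for narrow ones. The most expensive width is the one at which the three costs agree, namely $\ell=r^{3/5}|\log r|^{2/5}$, and summing over $1/\ell$ lanes gives \eqref{law}.

Minimal length scales are commonly imposed in numerical topology optimization, see for instance \cite{gpb,tdf}, but we are not aware of an earlier determination of the order of $m_r-m_0$. The closest results concern microstructures whose fineness is limited by a surface energy: see \cite{km,cko} for martensites and ferromagnets, \cite{kw,pw} for compliance minimization, and \cite{cz} for small volume fractions, where logarithmic factors also occur. Related scaling laws for transport networks are proved in \cite{bw}. In our problem interfaces are free and there is a hard constraint instead. Moreover, the volume fraction varies and goes down to zero, and no special geometry is assumed.

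The lower bound (Section \ref{slow}) makes no ansatz on $C$. We follow a road back until it ends, and show that this happens at a logarithmic number of scales. The scales are then added by a length-area argument \cite{ahl}, much as in the lower bounds for vortices of \cite{san}. The upper bound (Section \ref{sup}) uses a cascade of dead ends followed by a cascade of very unequal splittings. The idea of refining by period halving is due to Kohn and M\"uller \cite{km}, and that of transplanting a periodic pattern by means of a phase function comes from the numerical work \cite{pt,gs}.

\section{Width constraint and relaxed formulation}\label{srelax}

For a closed set $\Sigma\subset\Ob$ we put $C_{\Sigma,r}=\{x\in\Ob:\dist(x,\Sigma)\le r\}$, and we define
$$m_r=\inf_{\Sigma,\ \s\in\Gamma_f}J(C_{\Sigma,r},\s),\qquad
m_0=\min_{\s\in\Gamma_f}\int_\O H(\s)\,dx,$$
where $H$ is the convex envelope of $H_2\wedge(H_1+k)$. In \cite{bcg} it is also required that $\HH^1(\Sigma)<+\infty$. This makes no difference here, since our lower bound holds for every $\Sigma$ and our upper bound is obtained with finite sets. Let
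$$\kappa=\frac1a-\frac1b,\qquad\lambda=\sqrt{\frac{2k}\kappa},\qquad q_1=\frac\lambda b,\qquad q_2=\frac\lambda a.$$
Then $H$ is the $C^1$ function
$$H(\s)=\begin{cases}
H_2(\s)&\hbox{if }|\s|\le q_1,\\
\lambda|\s|-\lambda^2/(2b)&\hbox{if }q_1\le|\s|\le q_2,\\
H_1(\s)+k&\hbox{if }|\s|\ge q_2.
\end{cases}$$
A flux $\bs\in\Gamma_f$ is optimal for $m_0$ if and only if $\xi=\nabla H(\bs)$ is orthogonal to $\Gamma_0$, that is $\xi=\nabla u$ for some $u\in H^1(\O)$. We fix an optimal flux $\bs$. The associated road density is
$$\theta=1\wedge\frac{(|\bs|-q_1)^+}{q_2-q_1},\qquad\hbox{and}\qquad\bs=\Big(\frac1b+\kappa\theta\Big)\xi.$$
Notice that $|\xi|=\lambda$ on the mixing zone $K=\{q_1\le|\bs|\le q_2\}$. We use the following assumptions.

\begin{itemize}
\item[(H1)] The flux $\bs$ is locally Lipschitz, and $\{|\bs|\ge q_1\}$ is a compact subset of $\O$. On $K$, the direction $\bs/|\bs|$ agrees with a unit vector field $\tau$ of class $C^2$ defined near $K$.
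\item[(H2)] There is $M$ such that $|\{t<\theta<t'\}|\le M(t'-t)$ for $0\le t<t'\le1/M$.
\item[(H3)] There is a point $x_0\in\O$ near which $\bs$ is Lipschitz, such that $|\bs(x_0)|=q_1$ and one of the two functions $\pm\bs\cdot\nabla|\bs|$ is bounded below, a.e.\ near $x_0$, by a positive constant.
\end{itemize}

From now on $c$ and $M$ denote positive constants which depend only on the data and on $\bs$, and may change from line to line. We write
$$\EE(r)=r^{7/5}|\log r|^{3/5}.$$

\begin{teo}\label{main}
For all sufficiently small $r>0$ the following estimates hold.
\begin{itemize}
\item[(i)] Under assumption {\rm(H3)} we have $m_r-m_0\ge c\,\EE(r)$.
\item[(ii)] Under assumptions {\rm(H1)} and {\rm(H2)} we have $m_r-m_0\le M\,\EE(r)$.
\end{itemize}
\end{teo}

\begin{oss}\label{rgen}
Assume (H1), and suppose that the edge $\{|\bs|=q_1\}$ is a nonempty finite union of disjoint closed $C^1$ curves across which $|\bs|-q_1$ changes sign. Suppose also that $|\bs|$ is $C^1$ up to the edge from each side, with nonzero gradient there. Then (H2) follows from the coarea formula. Assumption (H3) holds at any point where the restriction of $u$ to the edge is maximal, because $\bs$ is normal to the edge at such a point. Hence \eqref{law} holds. Elsewhere the flow may well be oblique or tangent to the edge.
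\end{oss}

\begin{exam}
Let $\O$ be a disc centered at the origin, and let $f\in C(\Ob)$ be radial, with zero mean and not identically zero. The field
$$\bs(x)=\varphi(|x|)\frac x{|x|},\qquad\varphi(t)=-\frac1t\int_0^tf(s)\,s\,ds,$$
belongs to $\Gamma_f$, and it is optimal because $\nabla H(\bs)$ is radial, hence a gradient. It is Lipschitz and vanishes at the origin and on $\partial\O$, so (H1) holds. Put
$$k_0=\frac{b(b-a)}{2a}\max\varphi^2.$$
If $k\ge k_0$, then $\theta=0$ and $m_r=m_0$. If $k<k_0$, then $q_1<\max|\varphi|$, and Remark \ref{rgen} applies whenever $\pm q_1$ are regular values of the $C^1$ function $\varphi$. By Sard's theorem, \eqref{law} holds for almost every $k\in(0,k_0)$.
\end{exam}

Both parts of the theorem rest on an exact expression for the excess cost.

\begin{prop}
Let $C\subset\O$ be measurable, let $\s\in\Gamma_f$, and put $\gamma_C=1/b+\kappa1_C$. Then
\begin{equation}\label{excess}
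J(C,\s)-m_0=\int_\O\frac{|\s-\gamma_C\xi|^2}{2\gamma_C}\,dx+\frac\kappa2\int_\O|\theta-1_C|\,\big||\xi|^2-\lambda^2\big|\,dx.
\end{equation}
\end{prop}

\begin{proof}
The integrand of $J$ is
$$\frac{|\s|^2}{2\gamma_C}+k1_C=\frac{|\s-\gamma_C\xi|^2}{2\gamma_C}+\xi\cdot\s-\frac{|\xi|^2}{2b}-\frac\kappa2\,1_C\big(|\xi|^2-\lambda^2\big),$$
while in each of the three regimes we have
$$H(\bs)=\xi\cdot\bs-\frac{|\xi|^2}{2b}-\frac\kappa2\,\theta\big(|\xi|^2-\lambda^2\big).$$
We subtract and integrate, using $\int_\O\xi\cdot(\s-\bs)\,dx=0$. It remains to observe that $\theta=0$ where $|\xi|<\lambda$ and $\theta=1$ where $|\xi|>\lambda$.
\end{proof}

\section{Lower bound on the excess cost}\label{slow}

In this section we prove Theorem \ref{main} (i). Changing $f$ into $-f$ if necessary, we may assume that (H3) holds with the plus sign. We fix an arbitrary region $C=C_{\Sigma,r}$ and a flux $\s\in\Gamma_f$.

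We begin by straightening the flow. The field $\xi$ is Lipschitz and nonzero near $x_0$. By the flow-box theorem for Lipschitz fields \cite{cb}, there is a bi-Lipschitz map $\Phi(t,y)$ from a neighbourhood of $0$ onto a neighbourhood of $x_0=\Phi(0)$ such that $\partial_t\Phi=\xi\circ\Phi$. The Lipschitz function $|\bs|\circ\Phi$ has $t$-derivative at least $c$, so it equals $q_1$ exactly on a Lipschitz graph $t=t_0(y)$. Replacing $\Phi(t,y)$ by $\Phi(t+t_0(y),y)$, we may assume $t_0=0$. On a small square $Q$ centered at $0$ we then have
\begin{equation}\label{sides}
\partial_t(\theta\circ\Phi)\ge c\quad\hbox{for }t>0,\qquad
\theta\circ\Phi=0,\quad|\xi|\circ\Phi\le\lambda-c|t|\quad\hbox{for }t\le0.
\end{equation}

Let $D=|\det\nabla\Phi|$, and let $D_0>0$ be its essential infimum on $Q$. For a vector field $v$ we put $\widehat v=D(\nabla\Phi)^{-1}v\circ\Phi$. A change of variables in the weak formulation gives $\dive\widehat v=D\,(\dive v)\circ\Phi$ whenever $v$ and $\dive v$ are in $L^2$. Since $\widehat\xi=(D,0)$, it follows that $\partial_tD$ is bounded. With $v=\s-\gamma_C\xi$, we define
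$$\rho=\frac{D\,1_C\circ\Phi}{D_0},\qquad h=\frac{\widehat v}{\kappa D_0},\qquad F=\frac{\partial_t(D\,\theta\circ\Phi)}{D_0}.$$
The field $\s-\bs=v+\kappa(1_C-\theta)\xi$ is divergence free. After shrinking $Q$, independently of $C$ and $\s$, we therefore have
$$\partial_t\rho+\dive h=F,\qquad|F|\le M,\qquad F\ge c\quad\hbox{for }t>0,$$
where the divergence is taken in both variables $(t,y)$. Moreover, by \eqref{excess} and \eqref{sides},
\begin{equation}\label{red}
J(C,\s)-m_0\ge c\int_Q\big(|h|^2+t^-\rho\big)\,dt\,dy.
\end{equation}

Let $M_0\ge1$ be a Lipschitz constant for $\Phi$ and $\Phi^{-1}$. We denote by $w$, $\tilde h$, $\tilde F$ the convolutions of $\rho$, $h$, $F$ with a standard mollifier supported in the disc of radius $r/M_0$. For small $r$ we have in $Q/2$
\begin{equation}\label{moll}
\partial_tw+\dive\tilde h=\tilde F,\qquad w\ge0,\qquad|\nabla w|\le M/r.
\end{equation}
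The width constraint is used only through the following property, where $r'=2M_0r$:
\begin{equation}\label{thick}
w(z)>0\quad\Longrightarrow\quad w(z')\ge1\ \hbox{ for some $z'$ with }|z'-z|\le r'.
\end{equation}
Indeed, if $w(z)>0$, some point within distance $r/M_0$ of $z$ is mapped into a closed disc of radius $r$ contained in $C$. We take for $z'$ the preimage of the center of this disc.

We now choose the width and the length of the lanes. Let
$$\Lambda=|\log r|,\qquad\ell=r^{3/5}\Lambda^{2/5},\qquad L=r^{1/5}\Lambda^{-1/5},$$
so that
\begin{equation}\label{balance}
\ell^3L=\frac{r\ell^2}L=r^2\Lambda.
\end{equation}

\begin{prop}\label{lane}
There is $\delta>0$, independent of $C$ and $\s$, such that for all small $r$ and every rectangle $R=(-3L,3L)\times(\bar y-4\ell,\bar y+4\ell)$ contained in $Q/2$ we have
$$E:=\int_R\big(|h|^2+t^-\rho\big)\,dt\,dy\ge\delta r^2\Lambda.$$
\end{prop}

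\begin{proof}
We may take $\bar y=0$. Assume that $E<\delta r^2\Lambda$, where $\delta\le1$ is a small number. The constants $c$ and $M$ below do not depend on $\delta$, while $r$ is taken small depending on $\delta$. We refer to $t$ as time. Notice that the integral of $|\tilde h|^2$ over $[-2L,2L]\times[-3\ell,3\ell]$ is at most $E$.

\smallskip
{\it Step 1: bad times.} For $|t|\le2L$ let $g(t)=\max_{|y|\le3\ell}|\partial_tw(t,y)|$. The gradient of the mollifier has $L^2$ norm at most $Mr^{-2}$, so \eqref{moll} gives
$$g(t)^2\le M+Mr^{-4}\int_{t-r}^{t+r}\int_{-4\ell}^{4\ell}|h|^2.$$
Integrating, and then using the Cauchy--Schwarz inequality and \eqref{balance}, we get
\begin{equation}\label{g}
\int_{-2L}^{2L}g^2\,dt\le\frac{M\delta\Lambda}r,\qquad\int_{-2L}^{2L}g\,dt\le M\sqrt\delta\,\frac\ell r.
\end{equation}
Divide $[-2L,2L]$ into equal closed intervals of length between $r'$ and $2r'$. Let $\BB$ be the union of those on which the integral of $g$ is at least $1/8$, together with their neighbours. On each of the former the integral of $g^2$ is at least $c/r$. Hence $\BB$ consists of $N\le M\Lambda$ intervals, and $|\BB|\le Mr\Lambda$.

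If $t\notin\BB$ and $|t'-t|\le r'$, the integral of $g$ between $t$ and $t'$ is at most $1/4$. By \eqref{thick} we obtain, for $|t|\le L$ and $|y|\le5\ell/2$,
\begin{equation}\label{recenter}
t\notin\BB,\ \ w(t,y)>0\quad\Longrightarrow\quad w(t,y')\ge\frac34\ \hbox{ for some $y'$ with }|y'-y|\le r'.
\end{equation}

\smallskip
{\it Step 2: the lane contains a road.} We claim that there is a point $(t_*,y_*)$ with
$$L/4\le t_*\le L,\qquad|y_*|\le\ell,\qquad\dist(t_*,\BB)>r^{4/5},\qquad w(t_*,y_*)>0.$$
If not, $w(t,\cdot)$ vanishes on $[-\ell,\ell]$ for all $t\in[L/4,L]$ outside a set of measure at most $M\Lambda r^{4/5}=o(L)$. We can choose two such times $t_1\in[L/4,L/2]$ and $t_2\in[3L/4,L]$ with $\int_{-\ell}^\ell|\tilde h(t_i,y)|^2\,dy\le ME/L$. We multiply the equation in \eqref{moll} by $\zeta(y)=(1-|y|/\ell)^+$ and integrate between these times:
\begin{align*}
c\,\ell L\le\int_{t_1}^{t_2}\!\!\int\tilde F\zeta\,dy\,dt
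&=\Big[\int\tilde h_1\zeta\,dy\Big]_{t_1}^{t_2}-\int_{t_1}^{t_2}\!\!\int\tilde h_2\zeta'\,dy\,dt\\
&\le M\Big(\frac{\ell E}L\Big)^{1/2}+M\Big(\frac{LE}\ell\Big)^{1/2}.
\end{align*}
Since $\ell\le L$ and $E<\delta\ell^3L$, the right-hand side is at most $M\sqrt\delta\,\ell L$. This is impossible for small $\delta$, and the claim is proved.

\smallskip
{\it Step 3: the road ends at every scale.} Fix $s\in[r^{9/10},r^{4/5}]$. We say that a point $(t,y)\in[-L,L]\times[-2\ell,2\ell]$ is an {\it end at scale $s$} if
$$w(t,y)\ge\frac12\qquad\hbox{and}\qquad w(t-s,\cdot)=0\ \hbox{ on }[y-2s,y+2s].$$
These points form a compact set, whose projection on the $t$ axis is denoted by $A_s$. We claim that
\begin{equation}\label{As}
|A_s|\ge s/2.
\end{equation}
Since $|\BB|\le s/2$, it is enough to prove that every translate of the grid $s\Z$ meets $\BB\cup A_s$.

Suppose that some translate does not. We move a point $(t,y)$ backwards in time, keeping $w(t,y)\ge1/2$. By \eqref{recenter} we can start at time $t_*$, within distance $r'$ of $y_*$, with $w\ge3/4$. We then apply two rules.
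\begin{itemize}
\item[-] Suppose that $t$ belongs to the grid and $[t-s,t]$ meets $\BB$. Since $(t,y)$ is not an end, $w(t-s,\cdot)$ is positive somewhere in $[y-2s,y+2s]$. As $t-s\notin\BB$, by \eqref{recenter} we can {\it jump} to a point $(t-s,y')$ where $w\ge3/4$, with $|y'-y|\le3s$.
\item[-] Otherwise we let $t$ decrease continuously with $y$ fixed. Whenever $w$ reaches the value $1/2$, we use \eqref{recenter} to {\it shift} $y$ by at most $r'$ to a point where $w\ge3/4$.
\end{itemize}
Since $\dist(t_*,\BB)>s$, no time in $\BB$ is ever visited. Each of the $N$ intervals of $\BB$ lies within one cell of the grid, so there are at most $N$ jumps. Each shift is preceded by a time interval during which $y$ is constant and $w$ varies by at least $1/4$, and these intervals do not overlap. Hence there are at most $4\int g\,dt$ shifts. By \eqref{g}, the total displacement of $y$ is at most
$$r'+3Ns+4r'\int_{-2L}^{2L}g\,dt\le o(\ell)+M\sqrt\delta\,\ell<\ell$$
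for small $\delta$. Thus the point remains in $\{|y|<2\ell\}$, and the procedure can be continued until $t\le-3L/4$.

At each visited time we have $\int_{-3\ell}^{3\ell}w\,dy\ge cr$, by the gradient bound in \eqref{moll}. The skipped times have measure at most $Ns=o(L)$. Therefore
$$c\,rL\le\int_{-3L/4}^{-L/2}\int_{-3\ell}^{3\ell}w\,dy\,dt\le\int_{-L}^{-L/4}\int_{-4\ell}^{4\ell}\rho\,dy\,dt\le\frac{4E}L.$$
This gives $E\ge c\,rL^2=c\,r^2/\ell$, contrary to $E<r^2\Lambda$. So \eqref{As} holds.

\smallskip
{\it Step 4: adding the scales.} For $t\in A_s$ let $y(t)$ be the smallest $y$ such that $(t,y)$ is an end at scale $s$; this is a Borel function. For $d\in[s,2s]$ consider the rectangle
$$R_{t,d}=[t-s,t]\times[y(t)-d,y(t)+d].$$
The function $w$ vanishes on its left side and has integral at least $cr$ on its right side. Integrating the equation in \eqref{moll} over $R_{t,d}$, and using $s^2=o(r)$, we find
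$$\int_{\partial R_{t,d}}|\tilde h|\,d\HH^1\ge cr-Ms^2\ge\frac{cr}2.$$
We average the measures $\HH^1\lfloor\partial R_{t,d}$ with respect to $t\in A_s$ and $d\in[s,2s]$. By Fubini's theorem, each vertical side contributes a measure with density at most $1/|A_s|$, and each horizontal side a measure with density at most $1/s$. In view of \eqref{As}, the average has a density $\phi_s$ which satisfies
$$0\le\phi_s\le\frac6s,\qquad\int\phi_s\le10s,\qquad\int|\tilde h|\,\phi_s\ge cr.$$
In particular $\int\phi_s\phi_{s'}\le60s/s'$ for $s\le s'$.

Let now $s$ run over the powers of $2$ in $[r^{9/10},r^{4/5}]$, whose number is $n\ge c\Lambda$. Then $\|\sum_s\phi_s\|_{L^2}^2\le Mn$, and so
$$c\,nr\le\int|\tilde h|\sum_s\phi_s\le M(nE)^{1/2}.$$
Hence $E\ge c\,r^2\Lambda$, which is a contradiction for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\rm(i)}]
The square $Q/2$ contains at least $c/\ell$ disjoint rectangles as in Proposition \ref{lane}. By \eqref{red} we get $J(C,\s)-m_0\ge c\,r^2\Lambda/\ell=c\,\EE(r)$.
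\end{proof}

\section{Nearly optimal low-congestion regions}\label{sup}

We first construct a pattern which does not depend on the data. It lives on $[0,1]\times\T$, where $\T=\R/\Z$. The first variable $t$ will be replaced by the density $\theta$, and the second one $y$ by a function which is constant along the flow. For a set $P\subset[0,1]\times\T$ we denote its sections by $P_t\subset\T$.

\begin{prop}\label{pattern}
For every small $\eps>0$ there are Borel sets $Z\subset P\subset[0,1]\times\T$ and a Lipschitz function $\Psi$ on $[0,1]\times\T$ with the following properties.
\begin{itemize}
\item[(a)] We have $P_0=\emptyset$, $P_1=\T$ and $\Psi(0,\cdot)=\Psi(1,\cdot)=0$. Except for finitely many $t\in(0,1)$, all smaller than $2\eps^{1/8}$, the function $\Psi$ is differentiable at $(t,y)$ for all but finitely many $y$.
\item[(b)] If $(t,y)\in P\setminus Z$, then for one of the two signs
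$$(t+s,y\pm z)\in P\qquad\hbox{whenever }\ s^2/\eps\le z\le\eps/4,\quad 0\le t+s\le1.$$
\item[(c)] The function
$$e(t)=|Z_t|+\int_\T\Big(\Psi^2+(\partial_t\Psi)^2+(\partial_y\Psi-1_P+t)^2\Big)\,dy,$$
with $e(1)=|Z_1|$, satisfies $\int_0^1e\,dt\le M\EE(\eps)$, and $e(t)\le M\eps^{3/2}$ for $t\ge2\eps^{1/8}$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\ell_j=2^{-j}$, and let $j_0<j_1<j_2$ be the smallest integers such that
$$\ell_{j_0}\le\eps^{1/2},\qquad\ell_{j_1}\le\eps^{3/5}|\log\eps|^{2/5},\qquad\ell_{j_2}\le\eps^{3/4}.$$
We put
$$t_j=\eps/\ell_j\quad(j_0\le j\le j_1),\qquad T_j=(\eps/\ell_j)^{1/2}\quad(j_1\le j\le j_2).$$
For small $\eps$ we have $\ell_j\le t_j$, $4t_{j_1}<T_{j_1}$ and $T_{j_2}<2\eps^{1/8}$.

\smallskip
{\it Step 1: the set $P$.} Let $S_j(t)=\ell_j\Z+[0,t\ell_j]$ be the laminate of period $\ell_j$ and density $t$. We define
$$P_t=\begin{cases}
\emptyset&\hbox{if }0\le t<t_{j_0},\\
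S_j(t)&\hbox{if }t_j\le t<t_{j+1},\ j_0\le j<j_1,\\
S_{j_1}(t)&\hbox{if }t_{j_1}\le t\le T_{j_1},\\
S_{j_2}(t)&\hbox{if }T_{j_2}\le t\le1.
\end{cases}$$
Thus new roads start from dead ends at the levels $t_j$. On $[T_j,T_{j+1}]$, for $j_1\le j<j_2$, we pass from $S_j$ to $S_{j+1}$ by splitting:
\begin{equation}\label{split}
P_t=\ell_j\Z+\Big([0,t\ell_j-v(t)]\cup[p(t),p(t)+v(t)]\Big).
\end{equation}
On the first half of $[T_j,T_{j+1}]$ we keep $v=\eps$, while $p$ goes affinely from $T_j\ell_j-\eps$ to $\ell_j/2$. On the second half we keep $p=\ell_j/2$, while $v$ goes affinely from $\eps$ to $T_{j+1}\ell_j/2$. In words, a road of minimal width leaves the main one, and widens only after it has reached its place.

Since $T_{j+1}$ is small and $T_j\ell_j/\eps$ is large, the intervals in \eqref{split} do not overlap and have length at least $\eps$. Since $T_{j+1}=\sqrt2\,T_j$, we have
\begin{equation}\label{speed}
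|v'|\le M\ell_j,\qquad|p'|\le M\ell_j/T_j=M(\ell_j^3/\eps)^{1/2}.
\end{equation}
For all $t\ge t_{j_0}$ we have $|P_t|=t$. We denote by $\ell(t)$ the period $\ell_j$ used in the definition of $P_t$. Then
\begin{equation}\label{period}
\int_{t_{j_0}}^1\ell(t)^2\,dt\le\sum_{j\ge j_0}\eps\ell_j+2\sum_{j\ge j_1}\eps^{1/2}\ell_j^{3/2}+\eps^{3/2}\le M\EE(\eps).
\end{equation}

\smallskip
{\it Step 2: the function $\Psi$.} Let
$$\Psi_0(t,y)=\int_0^y\big(1_{P_t}(y')-|P_t|\big)\,dy'.$$
This function vanishes for $t<t_{j_0}$ and for $t=1$, and it is Lipschitz apart from jumps at the levels $t_j$. For $t\ge t_{j_0}$ we have $|\Psi_0|\le\ell(t)$, and where $P_t=S_j(t)$ we also have $|\partial_t\Psi_0|\le\ell_j$. In the case \eqref{split}, for $0\le y\le\ell_j$,
$$\Psi_0=\big(y\wedge(t\ell_j-v)\big)+\big((y-p)^+\wedge v\big)-ty,$$
so that $|\partial_t\Psi_0|\le M\ell_j+|p'|1_{[p,p+\eps]}(y)$. By \eqref{speed} we obtain in all cases
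\begin{equation}\label{psi0}
\int_\T\big(\Psi_0^2+(\partial_t\Psi_0)^2\big)\,dy\le M\ell(t)^2.
\end{equation}

Let $\beta_j(y)$ be the jump of $\Psi_0$ at $t=t_j$. It is $2\ell_j$-periodic, with $\beta_j(0)=0$ and $|\beta_j'|\le1$, and its variation over a period is at most $4\eps$. In particular $|\beta_j|\le4\eps$. We set
$$V_j(t_j+s,y)=\Big(1-\frac s{\ell_j}\Big)\int_0^1\beta_j(y+sz)\,dz\qquad\hbox{for }0\le s\le\ell_j,$$
and $V_j=0$ elsewhere. The supports of these functions do not overlap, and $\Psi=\Psi_0-\sum_jV_j$ is Lipschitz and satisfies (a).

For $0<s<\ell_j$ we have
$$|V_j|+|\nabla V_j|\le\frac{M\eps}{\ell_j}+2\int_0^1|\beta_j'(y+sz)|\,dz.$$
The last integral is at most $1\wedge(4\eps/s)$, and its mean over $y\in\T$ is at most $2\eps/\ell_j$. Hence
$$\iint\big(V_j^2+|\nabla V_j|^2\big)\le\frac{M\eps^2}{\ell_j}+\frac{M\eps}{\ell_j}\int_0^{\ell_j}\Big(1\wedge\frac{4\eps}s\Big)\,ds\le\frac{M\eps^2|\log\eps|}{\ell_j}.$$
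The sum over $j\le j_1$ is at most $M\EE(\eps)$. Finally, $\partial_y\Psi_0-1_P+t$ vanishes for $t\ge t_{j_0}$ and equals $t$ otherwise, which contributes at most $t_{j_0}^3\le M\eps^{3/2}$. Together with \eqref{period} and \eqref{psi0}, this proves (c) for the terms containing $\Psi$.

\smallskip
{\it Step 3: the set $Z$.} If $|t-t_j|\le\eps$ for some $j$, we put $Z_t=P_t$. These levels contribute at most $M\eps t_{j_1}\le M\EE(\eps)$ to $\int|Z_t|\,dt$.

Consider any other level $t\ge t_{j_0}$, and the intervals which define $P_t$. If $T_j-\eps\le t\le T_j$ with $j_1\le j<j_2$, we regard each interval as already cut in two, at distance $\eps$ from its right endpoint. In this way $P_t$ is the union of at most $M/\ell(t)$ intervals $[y^-,y^+]$ of length at least $\eps$. By \eqref{speed} and $\ell(t)\ge\eps$, at nearby levels their endpoints move with speed at most $\alpha=M(\ell(t)^3/\eps)^{1/2}$, and $\alpha\le1/4$ for small $\eps$. Therefore
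\begin{equation}\label{cone}
\big[y^-+\alpha|s|,\ y^+-\alpha|s|\big]\subset P_{t+s}\qquad\hbox{for }|s|\le\eps,\ t+s\le1.
\end{equation}
We let $Z_t$ be the set of points of $P_t$ within distance $\eps\alpha^2$ of one of the endpoints $y^\pm$. Then $|Z_t|\le M\ell(t)^2$, and by \eqref{period} the proof of (c) is complete.

To prove (b), let $y\in[y^-,y^+]\setminus Z_t$, and suppose that $y$ lies in the left half of this interval. If $s^2/\eps\le z\le\eps/4$, then $|s|\le\eps/2$ and
$$y+z\ge y^-+\eps\alpha^2+\frac{s^2}\eps\ge y^-+\alpha|s|,\qquad y+z\le y^+-\frac\eps4\le y^+-\alpha|s|.$$
So (b) holds with the plus sign, by \eqref{cone}. In the right half it holds with the minus sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\rm(ii)}]
We write $\nabla^\perp=(\partial_2,-\partial_1)$. By Proposition \ref{first} there are an open set $U$, with $K\subset U\Subset\O$, and a map $Y\in C^2(U;\T)$ such that $\nabla^\perp Y=\mu\tau$ with $\mu>0$. Shrinking $U$, we may assume that $\mu\ge c$ and that the first and second derivatives of $Y$ are bounded. By (H1), the density $\theta$ is Lipschitz with compact support in $\O$.

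We apply Proposition \ref{pattern} with $\eps=M_1r$, where $M_1$ is a large constant fixed below. For $\omega\in\T$ we put
$$X_\omega=(\theta,Y+\omega):U\to[0,1]\times\T,\qquad G_\omega=X_\omega^{-1}(P)\cup\{\theta=1\}.$$
By (a), we have $1_{G_\omega}=\theta$ wherever $\theta\in\{0,1\}$.

We claim that every $x\in G_\omega\setminus X_\omega^{-1}(Z)$ belongs to a closed disc of radius $r$ contained in $G_\omega$. If $\dist(x,K)>r$, then $\theta=1$ on the disc centered at $x$, and we are done. Otherwise $\overline B_{2r}(x)\subset U$ for small $r$, and $X_\omega(x)\in P\setminus Z$. With the sign given by (b), let $\nu=\pm\nabla Y(x)/\mu(x)$. Every point $x'$ of the disc $\overline B_r(x+r\nu)$ satisfies $(x'-x)\cdot\nu\ge|x'-x|^2/(2r)$. Put $s=\theta(x')-\theta(x)$ and, using a local lifting of $Y$, $z=\pm(Y(x')-Y(x))$. By Taylor's formula we have, for small $r$,
$$|s|\le M|x'-x|,\qquad\frac{c\,|x'-x|^2}r\le z\le Mr,$$
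with constants independent of $M_1$. If $M_1$ is large, this gives $s^2/\eps\le z\le\eps/4$. Then $x'\in G_\omega$ by (b), which proves the claim.

The union of the closed discs of radius $r$ contained in $G_\omega$ can be approximated in measure by finitely many of them. So there is a finite set $\Sigma$ such that $C_\omega=C_{\Sigma,r}$ satisfies
\begin{equation}\label{open}
C_\omega\subset G_\omega,\qquad|G_\omega\setminus C_\omega|\le|X_\omega^{-1}(Z)|+r^2.
\end{equation}

We now define the flux. The function $\psi=\kappa\lambda\,\mu^{-1}\,\Psi\circ X_\omega$ vanishes where $\theta\in\{0,1\}$, so its extension by zero is Lipschitz with compact support in $\O$. Therefore $\s_\omega=\bs+\nabla^\perp\psi$ belongs to $\Gamma_f$. Almost everywhere outside $\{0<\theta<1\}$ we have $\s_\omega=\bs=\gamma_{G_\omega}\xi$.

By (a), (H2) and Fubini's theorem, for a.e.\ $\omega$ the chain rule applies to $\Psi\circ X_\omega$ a.e.\ in $\{0<\theta<1\}$. There $\xi=\lambda\tau$, and we find
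$$\s_\omega-\gamma_{G_\omega}\xi=\kappa\big(\partial_y\Psi-1_P+\theta\big)\xi+\kappa\lambda\Big(\frac{\partial_t\Psi}\mu\,\nabla^\perp\theta+\Psi\,\nabla^\perp\frac1\mu\Big),$$
where $\Psi$, its derivatives and $1_P$ are evaluated at $X_\omega$. The second integral in \eqref{excess} vanishes for the set $G_\omega$, and $\xi$ is bounded on $G_\omega$. Hence
$$J(C_\omega,\s_\omega)-m_0\le M\int_\O|\s_\omega-\gamma_{G_\omega}\xi|^2\,dx+M|G_\omega\setminus C_\omega|.$$
The left-hand side is at least $m_r-m_0$. We insert \eqref{open} and average over $\omega\in\T$, obtaining
$$m_r-m_0\le M\int_{U\cap\{\theta>0\}}e\big(\theta(x)\big)\,dx+Mr^2.$$
By (H2), the set where $\theta<2\eps^{1/8}$ contributes at most $M\int_0^1e\,dt$. By (c), this is at most $M\EE(\eps)$, and the remaining set contributes at most $M\eps^{3/2}$. Since $\eps=M_1r$, we conclude that $m_r-m_0\le M\EE(r)$.
\end{proof}

\begin{oss}
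We do not know whether $(m_r-m_0)/\EE(r)$ has a limit as $r\to0$. Notice also that (H1)--(H3) are assumptions on the relaxed solution: we have verified them for radial data, and we do not claim that they hold for a generic $f$.
\end{oss}

\appendix
\section{A first integral}

The mixing zone need not be simply connected, which is the reason for working with functions valued in $\T$.

\begin{prop}\label{first}
Under assumption {\rm(H1)} there are an open neighbourhood $U$ of $K$ and a map $Y\in C^2(U;\T)$ such that $\nabla^\perp Y=\mu\tau$ with $\mu>0$ in $U$.
\end{prop}

\begin{proof}
The potential $u$ is of class $C^1$, and $\nabla u=\lambda\tau$ on $K$. Hence $u$ increases at rate $\lambda$ along an integral curve of $\tau$, as long as the curve remains in $K$. For $x\in K$, the maximal piece of integral curve through $x$ contained in $K$ is therefore a compact simple arc, possibly reduced to a point. Extending it slightly, we obtain a simple arc with both endpoints outside $K$.

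Around this arc we take a thin flow box, with $C^2$ coordinates $(t,y)\in[t_1,t_2]\times[-d,d]$, such that the arc is $\{y=0\}$ and the two ends $\{t=t_i\}$ do not meet $K$. We orient $y$ so that $\nabla^\perp y$ is a positive multiple of $\tau$. Let $\eta$ be a smooth nondecreasing function, equal to $0$ near $-d$ and to $1$ near $d$, with $\eta'(0)>0$. Put $Y_x=\eta(y)$ modulo $1$ in the box, and $Y_x=0$ outside.

As a map into $\T$, the function $Y_x$ is of class $C^2$ away from the two ends, in particular near $K$. Moreover $\nabla^\perp Y_x=\mu_x\tau$, with $\mu_x\ge0$ and $\mu_x(x)>0$. Finitely many of the open sets $\{\mu_x>0\}$ cover $K$, and we take for $Y$ the sum of the corresponding maps $Y_x$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ahl}{\sc L.V. Ahlfors: }{\it Conformal Invariants: Topics in Geometric Function Theory. }McGraw-Hill, New York (1973).

\bibitem{all}{\sc G. Allaire: }{\it Shape Optimization by the Homogenization Method. }Springer, New York (2002).

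\bibitem{bw}{\sc A. Brancolini, B. Wirth: }{\it Optimal micropatterns in transport networks. }arXiv:1511.08467.

\bibitem{bcg}{\sc G. Buttazzo, G. Carlier, S. Guarino Lo Bianco: }{\it Optimal regions for congested transport. }arXiv:1404.0790.

\bibitem{cb}{\sc C. Calcaterra, A. Boldt: }{\it Lipschitz flow-box theorem. }J. Math. Anal. Appl. {\bf338} (2008).

\bibitem{cko}{\sc R. Choksi, R.V. Kohn, F. Otto: }{\it Domain branching in uniaxial ferromagnets: a scaling law for the minimum energy. }Comm. Math. Phys. {\bf201} (1999).

\bibitem{cz}{\sc S. Conti, B. Zwicknagl: }{\it Low volume-fraction microstructures in martensites and crystal plasticity. }Math. Models Methods Appl. Sci. {\bf26} (2016).

\bibitem{gs}{\sc J.P. Groen, O. Sigmund: }{\it Homogenization-based topology optimization for high-resolution manufacturable microstructures. }Internat. J. Numer. Methods Engrg. {\bf113} (2018).

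\bibitem{gpb}{\sc J.K. Guest, J.H. Pr\'evost, T. Belytschko: }{\it Achieving minimum length scale in topology optimization using nodal design variables and projection functions. }Internat. J. Numer. Methods Engrg. {\bf61} (2004).

\bibitem{km}{\sc R.V. Kohn, S. M\"uller: }{\it Surface energy and microstructure in coherent phase transitions. }Comm. Pure Appl. Math. {\bf47} (1994).

\bibitem{ks}{\sc R.V. Kohn, G. Strang: }{\it Optimal design and relaxation of variational problems, I--III. }Comm. Pure Appl. Math. {\bf39} (1986).

\bibitem{kw}{\sc R.V. Kohn, B. Wirth: }{\it Optimal fine-scale structures in compliance minimization for a uniaxial load. }Proc. R. Soc. A {\bf470} (2014).

\bibitem{pt}{\sc O. Pantz, K. Trabelsi: }{\it A post-treatment of the homogenization method for shape optimization. }SIAM J. Control Optim. {\bf47} (2008).

\bibitem{pw}{\sc J. Potthoff, B. Wirth: }{\it Optimal fine-scale structures in compliance minimization for a uniaxial load in three space dimensions. }arXiv:2111.06910.

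\bibitem{san}{\sc E. Sandier: }{\it Lower bounds for the energy of unit vector fields and applications. }J. Funct. Anal. {\bf152} (1998).

\bibitem{tdf}{\sc D. Trillet, P. Duysinx, E. Fern\'andez: }{\it Analytical relationships for imposing minimum length scale in the robust topology optimization formulation. }arXiv:2101.08605.

\end{thebibliography}

\end{document}
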